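# SMOOTH LINEARIZATION OF SADDLE POINT MAPPINGS IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an amply parameterized convex-concave $\mathcal C^2$ Lagrangian on a product of polyhedral sets, whose saddle point mapping is locally single-valued and Lipschitz continuous. That mapping has a piecewise linear semi-derivative. This paper determines when the two coincide locally after $\mathcal C^1$ changes of the parameters and the variables. Under canonical perturbations they do if and only if any two facets of the critical cone meet at a constant angle, measured by the inverse Hessian of the Lagrangian. For general ample parameterizations, constancy of such angles on all faces is equivalent to the set of nondifferentiability being piecewise polyhedral in suitable coordinates, and one further condition characterizes linearization. When the changes of coordinates exist and the Hessian is Lipschitz continuous, they can be taken of class $\mathcal C^{1,1}$. Class $\mathcal C^2$ may be impossible even for polynomial data.

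**Keywords.** Parametric convex optimization, saddle points, semi-derivatives, critical regions, normal forms, Whitney extension

## 1. Introduction

The classical implicit function theorem does more than approximate a solution mapping by its derivative. If the parameters enter with full rank, the mapping is a submersion, and a smooth change of parameters makes it *equal* to its derivative. For saddle point problems over polyhedral sets, Dontchev and Rockafellar [1] showed that the derivative is replaced by a piecewise linear semi-derivative, obtained from an auxiliary problem of extended linear-quadratic programming. We ask whether this approximation can also be made exact. When is the nonlinear problem just the auxiliary problem in other coordinates?

The framework is that of [1]. Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty polyhedral convex sets, and let $W\subset\mathbb R^d$ be open. Let $L(w,x,y)$ be a $\mathcal C^2$ function that is convex in $x$ and concave in $y$ relative to $X\times Y$. Write $z=(x,y)$ and $G=(\nabla_xL,-\nabla_yL)$. The set $S(w)$ of saddle points of $L(w,\cdot,\cdot)$ on $X\times Y$ is described by [1; Prop. 1.4]:

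$$z\in S(w)\iff -G(w,z)\in N_{X\times Y}(z).\tag{1.1}$$

We fix a point of the graph of $S$ and translate it to the origin.

**Assumption.** *Throughout, $0\in S(0)$, the matrix $\nabla_wG(0,0)$ has rank $n+m$ (ample parameterization), and $S$ is single-valued and Lipschitz continuous near $0$.*

A matrix test for the last property is given in [1; Thm. 3.2]. The basic ample parameterization is by *canonical perturbations*, where $L(w,z)=L_0(z)+\langle w,z\rangle$.

The *critical cone* $K$ consists of the vectors tangent to $X\times Y$ at $0$ and orthogonal to $G(0,0)$. It is the product of a polyhedral cone in $\mathbb R^n$ and one in $\mathbb R^m$. By [1; Thms. 2.3, 3.1], for every $p\in\mathbb R^d$ the auxiliary problem

$$-\nabla_wG(0,0)p-\nabla_zG(0,0)z\in N_K(z)\tag{1.2}$$

has a unique solution $z=T(p)$. The mapping $T$ is piecewise linear, and $S(w)=T(w)+o(|w|)$.

All diffeomorphisms below are local and fix the origin. We call $S$ *linearizable* if there are $\mathcal C^1$ diffeomorphisms $\Theta$ of $\mathbb R^d$ and $\Psi$ of $\mathbb R^{n+m}$ such that

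$$\Psi\circ S=T\circ\Theta\quad\text{near }0.\tag{1.3}$$

Allowing another piecewise linear mapping in place of $T$ would change nothing, as one sees by taking directional derivatives at $0$. A weaker demand concerns only the set $\Delta$ where $S$ is not differentiable. We call $S$ *straightenable* if some $\mathcal C^1$ diffeomorphism carries $\Delta$, near $0$, onto a finite union of polyhedral sets.

**Example 1.1** (a cubic obstruction). *Let $X=\mathbb R^2_+$, $Y=[-1,1]$ and $L_0=\frac12(x_1^2+x_2^2-y^2)+x_1x_2y$, with canonical perturbations. The Assumption holds, but $S$ is not straightenable.*

The reason, made precise in Corollary 4.4, is that the angle between the facets $x_1=0$ and $x_2=0$, measured by the inverse Hessian of $L_0$, varies along their common edge. The main results show that such angles are the *only* obstruction to straightening, for every polyhedral critical cone (Theorem 4.1). For linearization there is exactly one more obstruction (Theorem 4.3), and it is absent under canonical perturbations.

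Equivalence through nonsmooth homeomorphisms belongs to the implicit function theory of Robinson [3] and of Kuntz and Scholtes [4]; Proposition 2.1 is a result of that type. More recent work characterizes Lipschitz continuity of primal-dual solutions far beyond the polyhedral case [5]. It also establishes their smoothness under a relative interior condition [6], which here means that $K$ is a subspace.

The obstruction has a precedent in singularity theory. Whitney [7] used the cross-ratio of four planes to rule out smooth local triviality. The mixed coefficient of a quadratic form on a quadrant is a modulus in Siersma's classification of functions on corners [8], and it enters Tsukada's theory of Lagrangian singularities on corners [9]. What appears to be new here is the converse, that constancy of these invariants suffices in class $\mathcal C^1$. Section 5 shows that it does not suffice in class $\mathcal C^2$.

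## 2. Critical Regions and Their Angles

Statements about $S$ are always meant to hold in some neighborhood of the origin. We write $[C]$ for the linear span of a cone $C$. A *fan* is a finite collection of polyhedral cones that contains the faces of its members, and in which any two members meet in a common face.

Let $\Sigma$ be a fan in $\mathbb R^k$ with convex union. A mapping $h$ from that union into $\mathbb R^k$, defined near $0$, is *tangent to the identity* if $h(0)=0$ and each restriction $h_\sigma$, $\sigma\in\Sigma$, is of class $\mathcal C^1$ with $\nabla h_\sigma(0)=I$ on $[\sigma]$. We regard $\nabla h_\sigma(p)$ as a linear mapping on $[\sigma]$. For such $h$, the Lipschitz constant of $h-I$ is arbitrarily small on small balls. Hence $h$ is bi-Lipschitz. If $\Sigma$ covers $\mathbb R^k$, then $h$ is a homeomorphism between neighborhoods of $0$.

For a face $F$ of $K$, let $F^\diamond$ be the face of the polar cone orthogonal to $F$, so that $[F^\diamond]=F^\perp$. Put

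$$\zeta(w)=G(0,0)-G(w,S(w)),\qquad \zeta_*(p)=-\nabla_wG(0,0)p-\nabla_zG(0,0)T(p).$$

For faces $E\subset F$ of $K$ define

$$W(E,F)=\{w\mid S(w)\in E,\ \zeta(w)\in F^\diamond\},\qquad \sigma(E,F)=\{p\mid T(p)\in E,\ \zeta_*(p)\in F^\diamond\}.$$

The sets $W(F,F)$ are the *critical regions*, and $W(E,F)$ is a *wall* when $E$ is a facet of $F$.

Let $H(w)=\nabla^2_{zz}L(w,S(w))$. With $P_F$ the orthogonal projection onto $[F]$, let $H_F(w)$ be the restriction of $P_FH(w)$ to $[F]$. Each $[F]$ is a product of subspaces of $\mathbb R^n$ and $\mathbb R^m$, so the change of sign between $G$ and $\nabla_zL$ does not affect orthogonality to $F$.

**Proposition 2.1** (nonsmooth equivalence). *The cones $\sigma(E,F)$ form a fan $\Sigma$ covering $\mathbb R^d$, with*

$$\dim\sigma(E,F)=d-\dim F+\dim E,\qquad \sigma(E,F)=\sigma(E,E)\cap\sigma(F,F).$$

*The cones containing $\sigma(E,F)$ are the $\sigma(E',F')$ with $E\subset E'\subset F'\subset F$. Every $H_F(0)$ is nonsingular. There is a mapping $h$, tangent to the identity on $\Sigma$, such that $S\circ h=T$ and $h(\sigma(E,F))=W(E,F)$.*

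**Proof.** Choose a linear mapping $\eta:\mathbb R^d\to\mathbb R^{d-n-m}$ that is injective on the kernel of $\nabla_wG(0,0)$. The equations

$$G(w,z)-G(0,0)+\zeta=0,\qquad \eta(w)=\xi$$

have a local $\mathcal C^1$ solution $w=\omega(z,\zeta,\xi)$. Let $\omega_*=\nabla\omega(0)$. Since (1.2) is uniquely solvable, $\omega_*$ maps $\operatorname{gph}N_K\times\mathbb R^{d-n-m}$ bijectively onto $\mathbb R^d$, with inverse $p\mapsto(T(p),\zeta_*(p),\eta(p))$.

The cones $E\times F^\diamond$ with $E\subset F$ form a fan with union $\operatorname{gph}N_K$. This gives the assertions about $\Sigma$. The mapping $\omega_*$ is injective on $F\times F^\diamond\times\{0\}$, hence on its span, and that is the nonsingularity of $H_F(0)$.

Set $h(p)=\omega(T(p),\zeta_*(p),\eta(p))$, which is tangent to the identity. The reduction lemma [2; 2E.4] states that, for $(z,\zeta)$ near the origin, $\zeta-G(0,0)\in N_{X\times Y}(z)$ if and only if $\zeta\in N_K(z)$. By (1.1), therefore, $S(h(p))=T(p)$ and $\zeta(h(p))=\zeta_*(p)$. □

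For $w$ near $0$ we can now define linear mappings from $\mathbb R^d$ *onto* $[F]$ by

$$\Lambda_F(w)=-H_F(w)^{-1}P_F\nabla^2_{zw}L(w,S(w)).$$

For faces $F'\subset F$ let

$$R(F',F;w)=\{z\in[F]\mid H(w)z\perp F'\}.$$

Nonsingularity of $H_F(w)$ and $H_{F'}(w)$ gives $[F]=[F']\oplus R(F',F;w)$. If $\Pi(F',F;w)$ is the associated projection onto $[F']$, the definitions yield

$$\Lambda_{F'}(w)=\Pi(F',F;w)\,\Lambda_F(w).\tag{2.1}$$

**Proposition 2.2** (tangent spaces). *Let $p\in\sigma=\sigma(E,F)$ and $w=h(p)$. Then $T(p)=\Lambda_F(0)p$, and*

$$\Lambda_F(w)\nabla h_\sigma(p)=\Lambda_F(0)\quad\text{on }[\sigma].\tag{2.2}$$

*For every $\sigma'=\sigma(E',F')\supset\sigma$,*

$$\nabla h_{\sigma'}(p)[\sigma']=\Lambda_F(w)^{-1}\big([E']+R(F',F;w)\big).\tag{2.3}$$

*The union $\Delta_*$ of the nonmaximal cones of $\Sigma$ is the set where $T$ is not differentiable, and $\Delta=h(\Delta_*)$. In the interior of $W(F,F)$ one has $\nabla S=\Lambda_F$.*

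**Proof.** On $\sigma$ we have $T(p)\in[F]$ and $\zeta_*(p)\perp F$, which gives $T(p)=\Lambda_F(0)p$. Differentiating the identity $P_F[\nabla_zL(h(p),T(p))-\nabla_zL(0,0)]=0$ along $\sigma$ gives (2.2).

Applied to $\sigma'$, (2.2) shows that $\nabla h_{\sigma'}(p)[\sigma']\subset\Lambda_{F'}(w)^{-1}[E']$. These spaces have the same dimension, so (2.3) follows from (2.1).

Inside $W(F,F)$, the mapping $S=T\circ h^{-1}$ is of class $\mathcal C^1$ with Jacobian $\Lambda_F$, by (2.2). A point $p\in\Delta_*$ lies in two distinct maximal cones $\sigma(F,F)$ and $\sigma(F',F')$. Differentiability of $S$ at $w=h(p)$ would give $\Lambda_F(w)=\nabla S(w)=\Lambda_{F'}(w)$, although the ranges differ. The same argument applies to $T$. □

If $E$ is a facet of $F$, then $R(E,F;w)$ is a line. We denote it by $\ell(E,F;w)$ and call it the *crease line*. By (2.1) it is the range of $\Lambda_F(w)-\Lambda_E(w)$, the jump of $\nabla S$ across the wall.

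Let $E_i$ be facets of $F$, with inner normals $a_i\in[F]$, and set

$$c_i(w)=H_F(w)^{-1}a_i,\qquad \Gamma_{ij}(w)=\langle a_i,c_j(w)\rangle=\Gamma_{ji}(w).$$

Then $c_i(w)$ spans $\ell(E_i,F;w)$. Since that line is not in $[E_i]$, the number $\Gamma_{ii}(w)$ is nonzero, and so has constant sign. The *cosine* of two distinct facets of $F$ is

$$\gamma(E_1,E_2,F;w)=\frac{\Gamma_{12}(w)}{|\Gamma_{11}(w)\Gamma_{22}(w)|^{1/2}}.\tag{2.4}$$

Because $H$ is indefinite in general, this number may exceed $1$ in absolute value. The two conditions of interest are the following.

**(C)** *For every face $F$ of $K$ and any two distinct facets $E_1,E_2$ of $F$, the cosine $\gamma(E_1,E_2,F;\cdot)$ is constant on $W(E_1\cap E_2,F)$ near $0$.*

**(D)** *On every wall $W(E,F)$ near $0$, the crease line $\ell(E,F;w)$ depends on $w$ only through $S(w)$.*

Given $E\subset F$, say that a linear automorphism $Q$ of $[F]$ *matches $w$ on $(E,F)$* if

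$$Q[E_i]=[E_i],\qquad Q\,\ell(E_i,F;w)=\ell(E_i,F;0)$$

for all facets $E_i$ of $F$ that contain $E$.

**Lemma 2.3** (matching).

(a) *If the cosines of all pairs of these facets are the same at $w$ as at $0$, then some $Q$ matches $w$ on $(E,F)$.*

(b) *If $Q$ matches $w$ on $(E,F)$ and $E\subset F'\subset F$, then $Q[F']=[F']$ and $QR(F',F;w)=R(F',F;0)$. Hence $Q\,\Pi(F',F;w)=\Pi(F',F;0)\,Q$.*

**Proof.** The space $[F']$ is the intersection of the $[E_i]$ with $E_i\supset F'$, and $R(F',F;w)$ is spanned by the corresponding $c_i(w)$. This proves (b).

In (a) we have $\Gamma_{ij}(w)=t_it_j\Gamma_{ij}(0)$, where $t_i=(\Gamma_{ii}(w)/\Gamma_{ii}(0))^{1/2}$. Since $[F]=[E]\oplus R(E,F;w)$, a combination of the $c_j(w)$ vanishes exactly when it is orthogonal to all the $a_i$. The same is true at $0$. Consequently

$$\sum_j\mu_jc_j(w)=0\iff\sum_j\mu_jt_jc_j(0)=0.$$

So there is an automorphism $Q$ that is the identity on $[E]$ and has $Qc_j(w)=t_jc_j(0)$. It satisfies $\langle a_i,Qz\rangle=t_i^{-1}\langle a_i,z\rangle$ for $z\in[E]$ and for $z=c_j(w)$, hence for all $z\in[F]$. Thus $Q[E_i]=[E_i]$. □

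## 3. Mappings with Prescribed Jacobians

Lemma 2.3 supplies the required Jacobian at each point separately. We now show that such matrices can be integrated, by the familiar device of extending over one cone at a time. Two classical facts are used.

The first is Whitney's extension theorem [10]. Suppose $f$ and a matrix-valued function $D$ are continuous on a compact set and satisfy $f(b)-f(a)-D(a)(b-a)=o(|b-a|)$ uniformly there. Then $f$ has a $\mathcal C^1$ extension whose Jacobian on that set is $D$. If $D$ is Lipschitz continuous and the remainder is $O(|b-a|^2)$, the extension can be taken of class $\mathcal C^{1,1}$ [11; Chap. VI].

The second is Hoffman's error bound [12]: the distance to a nonempty polyhedral set is at most a constant times the violation of its defining inequalities.

**Lemma 3.1** (integration). *Let $\Sigma$ be a fan in $\mathbb R^k$ with convex union, and let $h$ and $\phi$ be tangent to the identity on $\Sigma$. For each $\sigma\in\Sigma$ let $V_\sigma$ be a subspace of $\mathbb R^k$. For $p\in\sigma$ near $0$ let $\mathcal A_\sigma(p)$ be a nonempty affine set of $k\times k$ matrices. Suppose that:*

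(a) *$I\in\mathcal A_\sigma(0)$, and if $p\in\tau\subset\sigma$, then $V_\tau\subset V_\sigma$ and $\mathcal A_\tau(p)\subset\mathcal A_\sigma(p)$;*

(b) *$\mathcal A_\sigma(p)$ has constant dimension and is defined by linear equations whose data are continuous in $p\in\sigma$;*

(c) *the mappings $A\nabla h_\sigma(p)-\nabla\phi_\sigma(p)$, for $A\in\mathcal A_\sigma(p)$, are precisely all the linear mappings from $[\sigma]$ into $V_\sigma$.*

*Then there is a $\mathcal C^1$ mapping $\Theta$ with $\Theta(0)=0$ and $\nabla\Theta(0)=I$ such that, for all $\sigma\in\Sigma$ and $p\in\sigma$ near $0$,*

$$\Theta(h(p))-\phi(p)\in V_\sigma,\qquad \nabla\Theta(h(p))\in\mathcal A_\sigma(p).\tag{3.1}$$

*If $\nabla h_\sigma$, $\nabla\phi_\sigma$ and the data in* (b) *are Lipschitz continuous, $\Theta$ can be taken of class $\mathcal C^{1,1}$.*

**Proof.** Work in a small closed ball about $0$. Start with $\Theta=I$ and treat the cones in order of increasing dimension. Suppose (3.1) holds for the cones already treated, and let $\sigma$ be the next one. With $P$ the orthogonal projection onto $V_\sigma^\perp$, put

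$$e(p)=P\big[\phi(p)-\Theta(h(p))\big]\quad\text{for }p\in\sigma.$$

Consider the following linear system in a matrix $D$:

$$\nabla\Theta(h(p))+D\in\mathcal A_\sigma(p),\qquad D\nabla h_\sigma(p)=\nabla e(p).\tag{3.2}$$

For $A=\nabla\Theta(h(p))+D$, the second equation says that

$$A\nabla h_\sigma-\nabla\phi_\sigma=(I-P)(\nabla\Theta\,\nabla h_\sigma-\nabla\phi_\sigma),$$

and the right side maps into $V_\sigma$. By (c) the system is solvable. Its solution set has dimension $\dim\mathcal A_\sigma(p)-\dim\sigma\cdot\dim V_\sigma$, which is constant by (b). The pseudoinverse is smooth on matrices of fixed rank, so the least-norm solution $D(p)$ is continuous.

Suppose $p=0$ or $p$ lies in a proper face of $\sigma$. Then (a) gives $e(p)=0$ and $\nabla\Theta(h(p))\in\mathcal A_\sigma(p)$. By (c), $\nabla e(p)=0$, and hence $D(p)=0$. We may therefore extend $e$ and $D$ continuously by zero to the cones already treated.

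We claim that, uniformly on the union of $\sigma$ and those cones,

$$e(q)-e(p)-D(p)\big(h(q)-h(p)\big)=o(|q-p|).\tag{3.3}$$

For $p,q\in\sigma$ and $p_t=p+t(q-p)$, the left side equals

$$\int_0^1\big(D(p_t)-D(p)\big)\nabla h_\sigma(p_t)(q-p)\,dt,$$

so (3.3) holds. Now let $p\in\sigma$, and let $q$ lie in an earlier cone $\tau$. The projection $p'$ of $p$ onto $\sigma\cap\tau$ stays in the ball, and Hoffman's bound gives $|p-p'|=O(|p-q|)$. Since $e$ and $D$ vanish at $p'$, the previous case gives $e(p)=o(|p-q|)$ and $D(p)=o(1)$. This proves (3.3) for both orders of $p$ and $q$. If both points lie in earlier cones, the left side is zero.

As $h$ is bi-Lipschitz, Whitney's theorem provides a $\mathcal C^1$ mapping $\Xi$ with $\Xi(h(p))=e(p)$ and $\nabla\Xi(h(p))=D(p)$. Replacing $\Theta$ by $\Theta+\Xi$ achieves (3.1) on $\sigma$. It changes neither values nor Jacobians at $0$ or on the images of the earlier cones.

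Under the Lipschitz hypotheses, $D$ is Lipschitz continuous and the remainder in (3.3) is $O(|q-p|^2)$. This gives the last assertion. □

The lemma imposes only linear equations. The inequalities that define the cones then follow automatically.

**Lemma 3.2** (preservation of cones). *Let $r$ be tangent to the identity on $\Sigma$, with $r(\sigma)\subset[\sigma]$ for all $\sigma\in\Sigma$. Then $r(\operatorname{ri}\sigma)\subset\operatorname{ri}\sigma$ near $0$. If $\Sigma$ covers the space, then $r(\sigma)=\sigma$ near $0$.*

**Proof.** Let $p\in\operatorname{ri}\sigma$, and let $\tau$ be a facet of $\sigma$ with inner unit normal $\nu\in[\sigma]$. By Hoffman's bound, the projection $p'$ of $p$ onto $\tau$ satisfies $|p-p'|\le\kappa\langle\nu,p\rangle$ for a constant $\kappa$. If $r-I$ has Lipschitz constant $\varepsilon<1/\kappa$, then

$$\langle\nu,r(p)\rangle=\langle\nu,r(p)-r(p')\rangle\ge(1-\varepsilon\kappa)\langle\nu,p\rangle>0.$$

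This proves the first claim. The second follows because $r$ is then a local homeomorphism and the relative interiors partition the space. □

## 4. Straightening and Linearization

From here on, $\Sigma$ and $h$ are those of Proposition 2.1.

**Theorem 4.1** (straightening). *The mapping $S$ is straightenable if and only if* (C) *holds. In that case the straightening $\Theta$ can be chosen with $\nabla\Theta(0)=I$, and every such $\Theta$ carries each $W(E,F)$ onto $\sigma(E,F)$ near $0$.*

**Proof.** Let $\Theta$ be a straightening. After composing with a linear mapping we have $\nabla\Theta(0)=I$, so $r=\Theta\circ h$ is tangent to the identity. Near $0$, the set $r(\Delta_*)$ is a finite union of polyhedral sets, and so coincides with a closed cone. Since $r(p)=p+o(|p|)$, that cone is $\Delta_*$.

The components of the complement of $\Delta_*$ are the interiors of the maximal cones. Each is mapped by $r$ into one of them, and in fact into itself, again because $r(p)=p+o(|p|)$. Taking closures and intersections, we get $r(\sigma)\subset\sigma$ for all $\sigma\in\Sigma$. Equality follows from Lemma 3.2.

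Fix distinct facets $E_1,E_2$ of a face $F$. Let $E=E_1\cap E_2$, $w\in W(E,F)$ and $A=\nabla\Theta(w)$. Then $A$ maps each space (2.3) onto the corresponding space for $w=0$. For $(E',F')=(E_i,F)$ this gives numbers $s_i\ne0$ with

$$\langle a_i,\Lambda_F(0)Au\rangle=s_i\langle a_i,\Lambda_F(w)u\rangle\quad\text{for all }u.$$

Choose $u_j$ with $\Lambda_F(w)u_j=c_j(w)$. The case $(E',F')=(E,E_j)$ gives $\Lambda_F(0)Au_j\in t_jc_j(0)+[E]$ for some $t_j$. Therefore

$$s_i\Gamma_{ij}(w)=t_j\Gamma_{ij}(0)\quad\text{for }i,j\in\{1,2\}.$$

It follows that $\Gamma_{12}\Gamma_{21}/(\Gamma_{11}\Gamma_{22})$ is the same at $w$ and at $0$. Thus $|\gamma|$ is constant on $W(E,F)$. That set is locally the homeomorphic image of a convex set and $\gamma$ is continuous, so (C) holds.

Conversely, assume (C). We apply Lemma 3.1 with $\phi=I$, $V_\sigma=[\sigma]$ and

$$\mathcal A_\sigma(p)=\big\{A\ \big|\ A\nabla h_{\sigma'}(p)[\sigma']\subset[\sigma']\text{ for all }\sigma'\supset\sigma\big\}.$$

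Hypothesis (a) is clear. Hypothesis (c) holds because every matrix with range in $[\sigma]$ belongs to $\mathcal A_\sigma(p)$ and $\nabla h_\sigma(p)$ is injective.

For (b), let $p\in\sigma=\sigma(E,F)$ and $w=h(p)$. Then $w\in W(E_i\cap E_j,F)$ for any facets $E_i,E_j$ of $F$ containing $E$. By (C) and Lemma 2.3(a), some $Q$ matches $w$ on $(E,F)$. Choose a nonsingular $A_p$ with $\Lambda_F(0)A_p=Q\Lambda_F(w)$; this is possible since $\Lambda_F(0)$ and $Q\Lambda_F(w)$ both map onto $[F]$. By (2.3) and Lemma 2.3(b), $A_p$ maps $\nabla h_{\sigma'}(p)[\sigma']$ onto $[\sigma']$ for every $\sigma'\supset\sigma$. Hence $\mathcal A_\sigma(p)=\mathcal A_\sigma(0)A_p$, which has constant dimension.

We obtain a diffeomorphism $\Theta$ with $\Theta(h(\sigma))\subset[\sigma]$ for all $\sigma$. By Lemma 3.2, $\Theta(h(\sigma))=\sigma$, so $\Theta(\Delta)=\Delta_*$. □

For linearization we first suppose that the change of variables has already been chosen.

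**Proposition 4.2** (change of parameters). *Let $\Psi$ be a $\mathcal C^1$ diffeomorphism with $\nabla\Psi(0)=I$ and $\Psi(F)\subset[F]$ for every face $F$ of $K$. Suppose that on every wall $W(E,F)$,*

$$\nabla\Psi(S(w))\,\ell(E,F;w)=\ell(E,F;0).\tag{4.1}$$

*Then (1.3) holds for some $\mathcal C^1$ diffeomorphism $\Theta$.*

**Proof.** The mapping $\phi(p)=\omega_*(\Psi(T(p)),\zeta_*(p),\eta(p))$ is tangent to the identity. On $\sigma=\sigma(E,F)$ we have $\Psi(T(p))\in[E]$ and $\zeta_*(p)\perp F$, so

$$\Lambda_F(0)\phi(p)=\Psi(T(p)).\tag{4.2}$$

Writing $w=h(p)$ and $Q=\nabla\Psi(S(w))$, define

$$V_\sigma=\ker\Lambda_F(0),\qquad \mathcal A_\sigma(p)=\{A\mid\Lambda_F(0)A=Q\Lambda_F(w)\}.$$

The matrix $Q$ preserves the span of every face containing $S(w)$. Since $\Lambda_F(0)$ maps onto $[F]$, the set $\mathcal A_\sigma(p)$ is nonempty and satisfies hypothesis (b) of Lemma 3.1.

By (4.1), $Q$ matches $w$ on $(E,F)$. For $E\subset F'\subset F$, multiply the equation defining $\mathcal A_\sigma(p)$ by $\Pi(F',F;0)$. Then (2.1) and Lemma 2.3(b) give $\Lambda_{F'}(0)A=Q\Lambda_{F'}(w)$. Also $\ker\Lambda_F(0)\subset\ker\Lambda_{F'}(0)$ by (2.1), and $I\in\mathcal A_\sigma(0)$. This is hypothesis (a).

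For $A\in\mathcal A_\sigma(p)$, formulas (2.2) and (4.2) give, on $[\sigma]$,

$$\Lambda_F(0)\big(A\nabla h_\sigma(p)-\nabla\phi_\sigma(p)\big)=Q\Lambda_F(0)-Q\Lambda_F(0)=0.$$

Any matrix with range in $V_\sigma$ may be added to $A$, so (c) holds as well.

Lemma 3.1 now yields a diffeomorphism $\Theta$ for which $r=\Theta\circ h$ satisfies

$$\Lambda_F(0)r(p)=\Psi(T(p))\in[E]\quad\text{for }p\in\sigma(E,F).$$

By (2.3) at $w=0$, this places $r(p)$ in $[\sigma]$, and hence in $\sigma$ by Lemma 3.2. Therefore $T(r(p))=\Lambda_F(0)r(p)=\Psi(S(h(p)))$, which is (1.3). □

**Theorem 4.3** (linearization). *The mapping $S$ is linearizable if and only if* (C) *and* (D) *hold. It is linearizable with $\Psi=I$ if and only if the crease line is constant on every wall near $0$.*

**Proof.** Suppose (1.3) holds. Directional derivatives at $0$ give $\nabla\Psi(0)\circ T=T\circ\nabla\Theta(0)$, so we may normalize both Jacobians to be $I$. This leaves $\Psi=I$ if it was so initially. Since $\Theta(\Delta)=\Delta_*$, Theorem 4.1 gives (C) and shows that $\Theta(W(F,F))=\sigma(F,F)$.

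Differentiating (1.3) inside a critical region and passing to the closure, we get

$$\nabla\Psi(S(w))\Lambda_F(w)=\Lambda_F(0)\nabla\Theta(w)\quad\text{on }W(F,F).$$

On a wall $W(E,F)$ this holds for both $E$ and $F$. Subtracting and taking ranges yields (4.1), which implies (D). If $\Psi=I$, it says that the crease lines are constant. The converse of that assertion is Proposition 4.2.

Now assume (C) and (D). For $z\in K$ put $w(z)=\omega(z,0,0)$. Then $S(w(z))=z$ and $\zeta(w(z))=0$, so $w(z)\in W(E,F)$ whenever $z\in E\subset F$.

We apply Lemma 3.1 in the space $[K]$, to the fan of faces of $K$, with both mappings in the lemma taken to be the identity. For a face $E$ let $V_E=[E]$. For $z\in E$ let $\mathcal A_E(z)$ consist of the linear mappings $Q$ of $[K]$ such that

$$Q[E_i]\subset[E_i],\qquad Q\,\ell(E_i,K;w(z))\subset\ell(E_i,K;0)$$

for all facets $E_i$ of $K$ containing $E$.

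Hypothesis (a) is clear. By (C) and Lemma 2.3(a), $\mathcal A_E(z)$ contains an automorphism $Q_z$. Thus $\mathcal A_E(z)=\mathcal A_E(0)Q_z$, which gives (b). Every member of $\mathcal A_E(z)$ maps $[E]$ into itself. Conversely, if $M$ is any linear mapping of $[E]$ into itself, then $M\,\Pi(E,K;w(z))$ belongs to $\mathcal A_E(z)$ and extends $M$. This gives (c).

Let $\Psi$ be the resulting diffeomorphism, extended by the identity on $K^\perp$. It maps each face into its span, and $\nabla\Psi(z)$ matches $w(z)$ on $(E,K)$ for $z\in E$. If $E$ is a facet of $F$, then

$$\ell(E,F;w)=[F]\cap R(E,K;w).$$

Hence Lemma 2.3(b) gives (4.1) at $w(z)$. By (D), (4.1) holds at every point of $W(E,F)$ where $S$ takes the value $z$. Proposition 4.2 completes the proof. □

**Corollary 4.4** (canonical perturbations). *For $L(w,z)=L_0(z)+\langle w,z\rangle$, the following are equivalent:*

(a) *$S$ is linearizable;*

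(b) *$S$ is straightenable;*

(c) *for any two distinct facets $E_1,E_2$ of $K$, the cosine (2.4), computed with $F=K$ and $H=\nabla^2L_0(z)$, is constant for $z\in E_1\cap E_2$ near $0$.*

**Proof.** Clearly (a) implies (b). Theorem 4.1, applied at the points $w(z)$, shows that (b) implies (c). Condition (D) is automatic, because $H(w)=\nabla^2L_0(S(w))$. The construction of $\Psi$ in Theorem 4.3 used (C) only for $F=K$ at the points $w(z)$, so (c) implies (a). □

In Example 1.1 the cosine along the edge $x_1=x_2=0$ equals $-y$, which justifies the claim made there. Such failure is common.

**Corollary 4.5** (role of the critical cone). *Consider canonical perturbations. If $K$ has at most one facet, or is pointed and two-dimensional, then $S$ is linearizable. For every other $K$, a perturbation of $L_0$ with arbitrarily small second derivatives makes $S$ nonstraightenable while preserving convexity-concavity, $K$ and the Assumption.*

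**Proof.** The listed cones are exactly those in which no two distinct facets share a nonzero vector. For them, condition (c) of Corollary 4.4 is trivial.

Otherwise let $0\ne e\in E_1\cap E_2$, and add $\varepsilon(|x|^2-|y|^2)$ to $L_0$. If the cosine is not constant along the ray through $e$ near $0$, we are done. Suppose it is constant. The normals $a_1,a_2$ are independent, so as a function of $H$ the cosine has nonzero derivative in some symmetric direction $M$. Choose a cubic form $c$ with $\nabla^2c(e)=M$, and a smooth cutoff function $\chi$ equal to $1$ near $0$. For small $\delta>0$, adding $\delta\chi c$ preserves strong convexity-concavity, and hence the Assumption. It changes the cosine at $te$ by a nonzero multiple of $t$, up to $o(t)$. □

**Example 4.6** (ordinary convex programming). *Let $L=f_0(w,x)+\sum_ly_lf_l(w,x)$, with nonnegative multipliers for the inequality constraints. At the reference point (untranslated here), let $I_0$ index the active inequalities with zero multiplier and $I_+$ the other active constraints. For $J\subset I_0$ put*

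$$M_J=Z(Z^T\nabla^2_{xx}L\,Z)^{-1}Z^T,$$

*where the columns of $Z$ are a basis of the subspace orthogonal to the gradients $\nabla_xf_l$, $l\in I_+\cup J$. Then* (C) *says the following. For all $J$ and all distinct $i,j\in I_0\setminus J$, the quantity*

$$\frac{\langle\nabla_xf_i,M_J\nabla_xf_j\rangle}{\langle\nabla_xf_i,M_J\nabla_xf_i\rangle^{1/2}\langle\nabla_xf_j,M_J\nabla_xf_j\rangle^{1/2}}$$

*is constant on the set of nearby $w$ where the constraints in $J\cup\{i,j\}$ are active and the multipliers in $I_0\setminus J$ vanish.*

**Detail.** Take the face $F$ on which the multipliers in $I_0\setminus(J\cup\{i,j\})$ vanish, with its facets $y_i=0$ and $y_j=0$. By the Schur complement formula, the $2\times2$ matrix $\Gamma$ is minus the inverse of the Gram matrix of $\nabla_xf_i$ and $\nabla_xf_j$ with respect to $M_J$. □

**Example 4.7** (regularized selection from a simplex). *Let $X$ be the unit simplex in $\mathbb R^n$, $n\ge5$, with no dual variables. Let $L=\sum_l\varphi(x_l)+\langle w,x\rangle$, where $\varphi\in\mathcal C^2$ has $\varphi''>0$ on $[0,1]$. Then $S$ is linearizable around every point of its graph if and only if $1/\varphi''$ is affine on $[0,1]$. Up to affine terms, this singles out quadratics and shifted entropies.*

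**Detail.** At any reference point, $[K]$ consists of the vectors with zero sum supported on some index set $J$. Put $q_l=1/\varphi''(x_l)$ and $q=\sum_{l\in J}q_l$. With coordinate functionals as normals, $\Gamma_{ij}=q_i\delta_{ij}-q_iq_j/q$. Where $x_i=x_j=0$, the cosine is therefore $-q_0/(q-q_0)$, with $q_0=1/\varphi''(0)$.

If $1/\varphi''$ is affine, $q$ is constant on the face of $X$ supported on $J$, and Corollary 4.4 applies. Conversely, take reference points with $J=\{1,\dots,n\}$. Then $\sum_{l\ge3}1/\varphi''(x_l)$ must be constant on the face $x_1=x_2=0$. As at least three variables remain, $1/\varphi''(s)+1/\varphi''(t)$ depends only on $s+t$ for $s+t\le1$. By continuity, $1/\varphi''$ is affine. □

## 5. Higher Smoothness

It remains to see how far the regularity of the changes of coordinates can be raised.

**Proposition 5.1** (Lipschitz Jacobians). *If $\nabla^2L$ is locally Lipschitz continuous, the diffeomorphisms in Theorems 4.1 and 4.3 can be taken of class $\mathcal C^{1,1}$ whenever they exist.*

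**Proof.** Now $\omega$ is of class $\mathcal C^{1,1}$, and $H$ and the $\Lambda_F$ are Lipschitz continuous. The last assertion of Lemma 3.1 therefore applies in Theorem 4.1 and in the construction of $\Psi$. It then applies in Proposition 4.2 as well. □

Beyond this, resonances appear. We analyze them in the smallest case. Let $X=Y=\mathbb R_+$ and $L=L_0(x,y)-w_1x+w_2y$, with

$$\nabla L_0(0)=0,\qquad \nabla^2L_0(0)=\begin{pmatrix}C&-A\\-A&-B\end{pmatrix},\qquad B,C>0.\tag{5.1}$$

Here $K=\mathbb R^2_+$, so $S$ is linearizable by Corollary 4.5. With $G_0=(\partial_xL_0,-\partial_yL_0)$, condition (1.1) reads $w-G_0(z)\in N_K(z)$.

**Theorem 5.2** (nonresonant quadrant). *In the setting of (5.1), suppose $L_0\in\mathcal C^\infty$, $A\ne0$ and $A^2\ne BC$. Then (1.3) holds with $\mathcal C^\infty$ diffeomorphisms.*

**Proof.** We use the classical reduction of such a planar configuration to a return map. The curves $G_0(s,0)$ and $G_0(0,s)$ are graphs $w_2=g_1(w_1)$ and $w_1=g_2(w_2)$, with $g_1'(0)=A/C$ and $g_2'(0)=-A/B$. The derivative of $g_2\circ g_1$ at $0$ is $\lambda=-A^2/(BC)$, so $|\lambda|\notin\{0,1\}$.

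By Sternberg's theorem [13], such a $\mathcal C^\infty$ mapping of the line is locally $\mathcal C^\infty$ conjugate to its linear part. Thus there is $\theta_1$ with $\theta_1(0)=0$, $\theta_1'(0)=1$ and $\theta_1\circ g_2\circ g_1=\lambda\theta_1$. Put

$$\theta_2=\frac{\theta_1\circ g_2}{g_2'(0)},\qquad \Theta(w)=(\theta_1(w_1),\theta_2(w_2)),\qquad \Psi=\nabla G_0(0)^{-1}\circ\Theta\circ G_0.$$

Then $\theta_2\circ g_1=g_1'(0)\theta_1$ and $\theta_1\circ g_2=g_2'(0)\theta_2$. So $\Theta$ maps both curves into their tangent lines, and $\Psi$ maps each coordinate axis into itself. By Lemma 3.2, $\Psi$ preserves the relative interiors of the faces of $K$.

The condition $w-G_0(z)\in N_K(z)$ compares $w$ and $G_0(z)$ coordinatewise, and each $\theta_i$ is increasing. For $z=S(w)$, therefore,

$$\Theta(w)-\nabla G_0(0)\Psi(z)=\Theta(w)-\Theta(G_0(z))\in N_K(z)=N_K(\Psi(z)).$$

This says that $\Psi(S(w))=T(\Theta(w))$. □

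Neither exclusion in Theorem 5.2 can be dropped, and the first shows that $\mathcal C^{1,1}$ cannot be replaced by $\mathcal C^2$ in Proposition 5.1.

**Example 5.3** (resonance). *In the setting of (5.1):*

(a) *For $L_0=\frac12x^2-\frac12y^2+x^2y$, where $A=0$, no straightening is of class $\mathcal C^2$.*

(b) *For $L_0=\frac12x^2+\frac14x^4-xy-\frac12y^2$, where $A^2=BC$, no linearization has $\Theta$ of class $\mathcal C^3$.*

**Detail.** Normalize the Jacobians at $0$ to be $I$. By Theorem 4.1, $\Theta$ then carries each wall into its tangent ray.

In (a), two of the walls are $\{(s,-s^2)\}$ and $\{(-s,0)\}$, $s\ge0$, and $\Theta_2$ must vanish on both. If $\Theta\in\mathcal C^2$, the second wall gives $\partial_1^2\Theta_2(0)=0$. Then $\Theta_2(s,-s^2)=-s^2+o(s^2)$, a contradiction.

In (b), $G_0=(x+x^3-y,\ x+y)$. On the critical region of the face $y=0$, the solution depends only on $w_1$, and (1.3) gives $\Theta_1(w)=\Psi_1(S(w))$. Thus $\partial_2\Theta_1$ vanishes on an open set with $0$ in its closure. If $\Theta\in\mathcal C^3$, the cubic Taylor polynomial of $\Theta_1$ at $0$ therefore has the form

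$$\theta_1(w_1)=w_1+\alpha w_1^2+\beta w_1^3.$$

Likewise, that of $\Theta_2$ is a polynomial $\theta_2(w_2)$. The walls $\{(s+s^3,s)\}$ and $\{(-s,s)\}$ are carried into the rays through $(1,1)$ and $(-1,1)$, so

$$\theta_1(s+s^3)=\theta_2(s)+o(s^3),\qquad \theta_1(-s)=-\theta_2(s)+o(s^3).$$

Adding these gives $2\alpha s^2+s^3=o(s^3)$, which is impossible. □

The resonance in (b) requires a genuine saddle. For minimization over a quadrant with a positive definite Hessian, the derivative $\lambda$ of the return map lies in $[0,1)$. The value $-1$ arises only when a primal constraint and a dual constraint are degenerate together.
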